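\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\enorm}[1]{|#1|_2}
\newcommand{\bracket}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of uniform error bounds for the fully observed ensemble
transform Kalman filter with multiplicative inflation under a one-step
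nondegeneracy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble transform Kalman filter (ETKF) estimates the state of a dynamical
system from noisy data by updating a set of particles deterministically.
For fully observed, finite-dimensional Lipschitz dynamics, Takeda and Sakajo
stated that a large multiplicative inflation keeps the prediction covariance
uniformly positive and the mean squared error uniformly bounded.
We give a short proof of both conclusions under an additional condition on a
single prediction step.
The condition holds if the observation interval is short in an explicit sense.
It holds for any interval if the vector field has a uniformly continuous
derivative, the first prediction is nondegenerate, and the noise is small.
Some such condition is unavoidable.
We prove the theorem as printed in their preprint by showing that its
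hypotheses, Gaussian noise and an ensemble confined to a ball, are
incompatible. If either hypothesis is dropped, the statement fails for three
particles in the plane.
For globally Lipschitz dynamics, our condition is necessary and sufficient for
the conclusions to hold uniformly in the initial ensemble, and no confinement is
needed.
We also reprove their finite-time bound in Hilbert space, without additional
hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In data assimilation, an unknown trajectory is tracked by alternating two
operations. The prediction step advances the current estimate with a model, and
the analysis step corrects it with a noisy observation.
Ensemble Kalman filters determine the size of the correction from the sample
covariance of a set of particles.
The ensemble transform Kalman filter (ETKF) \cite{BEM,HKS} does this without
random perturbations.
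A direction in which the particles have little spread receives little
correction, so the spread is commonly multiplied by an inflation factor
$\alpha\ge1$.

Long-time accuracy is known in several settings.
Kelly, Law and Stuart \cite{KLS} treated the perturbed observation method with
additive inflation.
De Wiljes, Reich and Stannat \cite{dWRS} treated a fully observed ensemble
Kalman--Bucy filter with small noise, by bounding the eigenvalues of its
covariance.
Sanz-Alonso and Waniorek \cite{SW} allowed partial observations in square root
filters with additive inflation, and Cheng, Sanz-Alonso and Waniorek \cite{CSW}
dispensed with inflation for hyperbolic, detectable linear models.
Multiplicative inflation with a nonlinear model has a difficulty of its own: it
cannot restore a direction that the ensemble has lost.

This case was studied by Takeda and Sakajo \cite{TS} under full observations.
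They give a finite-time error bound in Hilbert space. Their main theorem, in
finite dimensions, asserts for large $\alpha$ (i) a positive lower bound on the
prediction covariances and (ii) a uniform-in-time error bound.
Their argument differentiates the least eigenvalue of the covariance along the
flow, follows its eigenvectors through the analysis step, and studies the
resulting scalar recursion. A separate differential inequality controls the
mean. We know of no other proof.
Throughout, \cite{TS} refers to the preprint of February 2024; we have not
examined the journal version.

The aim of this paper is to replace that argument by two elementary facts.
First, if the noise covariance is $\gamma^2I$, the analysis covariance is
$\gamma^2$ times the Kalman gain. Strong inflation therefore resets a
nondegenerate covariance to nearly $\gamma^2I$ in every cycle, and no recursion
has to be studied.
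Second, the flow map is the identity plus a Lipschitz map, so the triangle
inequality controls both the least singular value and the mean of the predicted
ensemble. No eigenvalue is differentiated.
The tools are not new. The first fact is a classical Kalman filter identity, and
the second uses Weyl's perturbation bound for singular values.
Bounding the analysis covariance by the noise level appears in
\cite[Lemma~3.1]{SW}, and deriving a lower covariance bound from an upper one
appears in \cite[Section~3]{dWRS}. We split the error as in \cite{KLS,TS}.

One qualification is essential.
The main theorem of \cite{TS} assumes both that the noise is Gaussian and that
the ensemble never leaves a fixed ball.
Proposition~\ref{prop:empty} shows that these hypotheses are incompatible for
large $\alpha$. This proves the printed theorem, but only vacuously.
Proposition~\ref{prop:counter} shows that the statement becomes false if either
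hypothesis is dropped.
Our nonvacuous version, Theorem~\ref{thm:main}, therefore has a hypothesis that
is absent from \cite{TS}: one prediction step must not flatten the initial
ensemble, or an ensemble with covariance close to $\gamma^2I$.
We verify it for short observation intervals, and for smooth dynamics with small
noise and a nondegenerate first prediction (Lemma~\ref{lem:nd}).
For globally Lipschitz dynamics it is implied by conclusion (i) itself
(Remark~\ref{rem:necessary}), so there it excludes no model for which the
theorem is true.

Section~\ref{sec:setup} describes the problem and the filter.
Section~\ref{sec:results} proves the two error bounds and then examines their
hypotheses. Section~\ref{sec:discussion} summarizes the results and their limits.

\section{Filtering problem and algorithm}
\label{sec:setup}

\subsection{Notations}
Let $\U$ be a real separable Hilbert space with norm $|\cdot|$ and identity $I$,
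and let $\preceq$ be the usual order on self-adjoint operators.
Write $B(\rho)=\{v\in\U:|v|\le\rho\}$, and fix $N\ge2$.
An ensemble $V=[v^{(n)}]_{n=1}^N\in\U^N$ is also regarded as an operator
$\R^N\to\U$, and maps on $\U$ act on it member by member.
Its mean is $\overline v$, its deviation is
$dV=[v^{(n)}-\overline v]_{n=1}^N$, and we set
\[
 \enorm{V}^2=\frac1N\sum_{n=1}^N|v^{(n)}|^2,\qquad
 \cov(V)=\frac{dV\,dV^*}{N-1},\qquad
 \tau(V)=\big(\Tr\cov(V)\big)^{1/2}.
\]
Expanding the squares gives
\begin{equation}
 \label{eq:variance}
 \enorm{V}^2=|\overline v|^2+\enorm{dV}^2,\qquad
 \tau(V)^2=\frac{N}{N-1}\enorm{dV}^2
 =\frac1{N(N-1)}\sum_{k<n}|v^{(k)}-v^{(n)}|^2 .
\end{equation}
In finite dimensions we also put $\sigma(V)=\lmin(\cov(V))^{1/2}$, where $\lmin$
is the least eigenvalue. We need the following form of Weyl's bound.

\begin{lemma}
 \label{lem:weyl}
 Let $\dim\U<\infty$ and $V,W\in\U^N$. If $G$ is $\ell$-Lipschitz on the members
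 of $V$, then $\sigma(W+G(V))\ge\sigma(W)-\ell\,\tau(V)$.
\end{lemma}
\begin{proof}
 For a unit vector $w$, the function $p_w(W)=|dW^*w|/\sqrt{N-1}$ is a seminorm
 on $\U^N$. We have $p_w\le\tau$ and $\min_wp_w=\sigma$.
 The last expression in \eqref{eq:variance} gives $\tau(G(V))\le\ell\,\tau(V)$.
 Hence $p_w(W+G(V))\ge p_w(W)-\ell\,\tau(V)$, and we minimize over $w$.
\end{proof}

\subsection{State space model}
Suppose that $du/dt=F(u)$ has unique solutions on $\U$ for all $t\ge0$, with
solution maps $\Psi_t$. Fix $h>0$ and write $\Psi=\Psi_h$.
The state is fully observed throughout:
\[
 u_j=\Psi(u_{j-1}),\qquad y_j=u_j+\xi_j,\qquad j\ge1 .
\]
The noises $\xi_j$ are i.i.d.\ with mean zero and covariance $\gamma^2I$,
$\gamma>0$. They need not be Gaussian.
They are independent of $u_0$ and of the initial ensemble $V_0$, and $\F_j$ is
the $\sigma$-algebra generated by $u_0,V_0,\xi_1,\dots,\xi_j$.
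If $\dim\U=\infty$, the noise is understood cylindrically; the filter uses only
its image under an $\F_{j-1}$-measurable operator of finite rank.
Hypotheses on random objects are meant almost surely, with deterministic
constants. For a sampled initial ensemble, the results can be applied
conditionally on the sample.

\subsection{The ensemble transform Kalman filter}
\begin{definition}
 The ETKF with inflation $\alpha\ge1$ passes from $V_{j-1}$ to $V_j$ in two steps.
 \begin{enumerate}[label=(\Roman*)]
  \item (Prediction.) Set $\widehat V_j=\Psi(V_{j-1})$, with mean
  $\overline{\widehat v}_j$ and covariance $\widehat C_j$.
  \item (Analysis.) Set $X_j=\alpha\,d\widehat V_j/(\gamma\sqrt{N-1})$ and
  \[
   P_j=X_jX_j^*=\frac{\alpha^2}{\gamma^2}\widehat C_j,\qquad
   K_j=(I+P_j)^{-1}P_j,\qquad T_j=(I_N+X_j^*X_j)^{-1/2}.
  \]
  The ensemble $V_j$ has mean
  $\overline v_j=\overline{\widehat v}_j+K_j(y_j-\overline{\widehat v}_j)$
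  and deviation $dV_j=\alpha\,d\widehat V_jT_j$.
 \end{enumerate}
\end{definition}
The vector $(1,\dots,1)^*$ lies in the kernel of $X_j$ and is therefore fixed by
$T_j$. Thus the members of $dV_j$ do sum to zero. We write
\[
 C_j=\cov(V_j),\qquad e_j=\overline v_j-u_j,\qquad E_j=[v_j^{(n)}-u_j]_{n=1}^N,
\]
and define $\widehat e_j$ and $\widehat E_j$ in the same way from $\widehat V_j$.
We assume $\E\enorm{E_0}^2<\infty$.

\begin{lemma}
 \label{lem:analysis}
 The analysis step satisfies
 \begin{align}
  C_j&=\gamma^2K_j, \label{eq:cov}\\
  \E|e_j|^2&\le\E|(I-K_j)\widehat e_j|^2+\gamma^2\min\{N-1,\dim\U\}.
  \label{eq:err}
 \end{align}
 In particular, $C_j\preceq\gamma^2I$ and $C_j\preceq\alpha^2\widehat C_j$ for
 $j\ge1$.
\end{lemma}
\begin{proof}
 Since $X_j(I_N+X_j^*X_j)=(I+P_j)X_j$, we have
 $C_j=\gamma^2X_jT_j^2X_j^*=\gamma^2(I+P_j)^{-1}P_j$, which is \eqref{eq:cov}.
 By its definition, $K_j$ satisfies $0\preceq K_j\preceq I$ and
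 $K_j\preceq P_j$, and its rank is at most $\min\{N-1,\dim\U\}$.
 In the identity $e_j=(I-K_j)\widehat e_j+K_j\xi_j$, both $K_j$ and
 $\widehat e_j$ are $\F_{j-1}$-measurable. Hence
 $\E[|e_j|^2\mid\F_{j-1}]=|(I-K_j)\widehat e_j|^2+\gamma^2\Tr K_j^2$, and
 \eqref{eq:err} follows.
\end{proof}

\section{Bounds for the filtering error}
\label{sec:results}

\subsection{Well-posedness}
The finite-time bound of \cite{TS} is an immediate consequence of
Lemma~\ref{lem:analysis}. Here $\U$ may be infinite-dimensional.

\begin{assumption}
 \label{asmp:onesided}
 There are $\rho,\beta>0$ such that $u_0\in B(\rho)$,
 $\Psi_t(B(\rho))\subset B(\rho)$ for $t\ge0$, and
 $\bracket{F(u)-F(v)}{u-v}\le\beta|u-v|^2$ for $u\in B(\rho)$ and $v\in\U$.
\end{assumption}

\begin{thm}
 \label{thm:wellposed}
 Under Assumption~\ref{asmp:onesided}, the ETKF with $\alpha=1$ satisfies
 \[
  \E\enorm{E_j}^2\le e^{2\beta hj}\,\E\enorm{E_0}^2
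  +(N-1)\gamma^2\,\frac{e^{2\beta hj}-1}{e^{2\beta h}-1},\qquad j\ge1 .
 \]
\end{thm}
\begin{proof}
 Gronwall's inequality, applied to the squared error of each member, gives
 $\enorm{\widehat E_j}\le e^{\beta h}\enorm{E_{j-1}}$.
 Lemma~\ref{lem:analysis} gives $\enorm{dV_j}^2\le\enorm{d\widehat V_j}^2$ and
 $\E|e_j|^2\le\E|\widehat e_j|^2+(N-1)\gamma^2$.
 Adding these two bounds and using \eqref{eq:variance}, we get
 $\E\enorm{E_j}^2\le e^{2\beta h}\E\enorm{E_{j-1}}^2+(N-1)\gamma^2$.
 Now iterate.
\end{proof}

\subsection{Error analysis with multiplicative inflation}
\label{subsec:main}

\begin{assumption}
 \label{asmp:lip}
 We have $\dim\U=m<\infty$, and $B$ is either $B(\rho)$ or $\U$.
 The field $F$ is $\beta$-Lipschitz on $B$ with $\beta>0$, and
 \[
  \Psi_t(B)\subset B\quad(t\ge0),\qquad u_0\in B,\qquad V_j\in B^N\quad(j\ge0).
 \]
 If $B=\U$, these inclusions are automatic, and $\rho$ denotes a constant with
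 $\rho^2\ge\max\{\Tr C_0,\,m\gamma^2\}$.
\end{assumption}
The case $B=B(\rho)$ is the setting of \cite{TS}.
In both cases $\enorm{dV_j}\le\rho$ for all $j\ge0$, by \eqref{eq:variance} and
Lemma~\ref{lem:analysis}. Put $\kappa=e^{\beta h}-1$.

\begin{lemma}
 \label{lem:prediction}
 Under Assumption~\ref{asmp:lip}, all $V\in B^N$ and $u\in B$ satisfy
 \begin{align}
  \sigma(\Psi(V))&\ge\sigma(V)-\kappa\,\tau(V), \label{eq:pred-sigma}\\
  \big|\overline{\Psi(V)}-\Psi(u)\big|
  &\le e^{\beta h}|\overline v-u|+\kappa\enorm{dV}. \label{eq:pred-mean}
 \end{align}
\end{lemma}
\begin{proof}
 By Gronwall's inequality, $\Psi_t$ is $e^{\beta t}$-Lipschitz on $B$.
 Thus $G=\Psi-I=\int_0^hF\circ\Psi_t\,dt$ is $\kappa$-Lipschitz on $B$, and
 \eqref{eq:pred-sigma} is Lemma~\ref{lem:weyl} with $W=V$.
 For \eqref{eq:pred-mean}, write
 \[
  \overline{\Psi(V)}-\Psi(u)=\overline v-u+\frac1N\sum_n\big(G(v^{(n)})-G(u)\big).
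 \]
 The $n$th summand has norm at most
 $\kappa(|\overline v-u|+|v^{(n)}-\overline v|)$, and the average of
 $|v^{(n)}-\overline v|$ is at most $\enorm{dV}$.
\end{proof}

We now state the additional hypothesis. It concerns a single application of
$\Psi$ and involves neither $\alpha$ nor the observed data.

\begin{assumption}[one-step nondegeneracy]
 \label{asmp:nd}
 There are $\lambda_*>0$ and $\eta\in(0,\frac12]$ such that
 $\sigma(\Psi(V))^2>\lambda_*$ for $V=V_0$ and for every $V\in B^N$ with
 \begin{equation}
  \label{eq:round}
  (1-\eta)\gamma^2I\preceq\cov(V)\preceq\gamma^2I .
 \end{equation}
\end{assumption}

\begin{lemma}
 \label{lem:nd}
 Under Assumption~\ref{asmp:lip}, Assumption~\ref{asmp:nd} holds in each of the
 following cases.
 \begin{enumerate}[label=(\alph*)]
  \item (Short interval, any noise level.) We have $\lmin(C_0)\ge\lambda_0>0$ and
  $\kappa^2\Tr C_0\le\delta^2\lambda_0$ with $0<\delta<1$.
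  One can take $\eta=(1-\delta)/2$ and
  $\lambda_*=\eta^2\min\{\lambda_0,\gamma^2\}$.
  \item (Any interval, small noise.) The field $F$ is $C^1$ with $DF$ uniformly
  continuous on $B$, we have $\lmin(\widehat C_1)\ge\lambda_1>0$, and $\gamma$
  is below a positive threshold depending only on $F,B,h,m,N,\lambda_1$.
  One can take $\eta=1/2$ and $\lambda_*=e^{-2\beta h}\gamma^2/4$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Let $V\in B^N$ satisfy \eqref{eq:round}, so that
 $\sigma(V)\ge\gamma\sqrt{1-\eta}$ and $\tau(V)\le\gamma\sqrt m$.

 (a) Since $\Tr C_0\ge m\lambda_0$, we have $\kappa\sqrt m\le\delta$.
 By \eqref{eq:pred-sigma},
 \[
  \sigma(\Psi(V_0))\ge(1-\delta)\sqrt{\lambda_0}>\eta\sqrt{\lambda_0},\qquad
  \sigma(\Psi(V))>\gamma(1-\eta-\delta)=\eta\gamma .
 \]

 (b) Apply Gronwall's inequality to $\partial_tD\Psi_t=DF(\Psi_t)D\Psi_t$.
 It shows that, on $B$, the singular values of $D\Psi$ are at least
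 $e^{-\beta h}$ and $D\Psi$ has a modulus of continuity $\omega$.
 Put $A=D\Psi(\overline v)$. The members of $V$ lie in the convex set
 $\{v\in B:|v-\overline v|\le\gamma\sqrt N\}$, on which $\Psi-A$ is
 $\omega(\gamma\sqrt N)$-Lipschitz. Lemma~\ref{lem:weyl} with $W=AV$ gives
 \[
  \sigma(\Psi(V))\ge\gamma\Big(e^{-\beta h}/\sqrt2-\sqrt m\,\omega(\gamma\sqrt N)\Big).
 \]
 For small $\gamma$, both this quantity and $\sqrt{\lambda_1}$ exceed
 $e^{-\beta h}\gamma/2$.
\end{proof}

\begin{thm}
 \label{thm:main}
 Suppose that Assumptions~\ref{asmp:lip} and~\ref{asmp:nd} hold; for the latter,
 either case of Lemma~\ref{lem:nd} suffices. Given $\epsilon>0$, let
 \[
  \alpha\ge\alpha_0:=\max\Big\{1,\
  \gamma\,(\eta\lambda_*)^{-1/2}e^{(\beta+\epsilon)h/2}\Big\},
 \]
 and put
 \[
  \Theta=\Big(1+\frac{\alpha^2}{\gamma^2}\lambda_*\Big)^{-2},\qquad
  \theta=\Theta\,e^{2(\beta+\epsilon)h},\qquad
  D=\frac{\beta^2\rho^2}{(\beta+\epsilon)\epsilon}.
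 \]
 Then $\theta<1/4$, and the ETKF with inflation $\alpha$ has the following
 properties.
 \begin{enumerate}[label=(\roman*)]
  \item $\lmin(\widehat C_j)>\lambda_*$ for all $j\ge1$.
  \item For all $j\ge1$,
  \begin{equation}
   \label{eq:main}
   \E|e_j|^2\le\theta^j\big(\E|e_0|^2+D\big)+m\gamma^2\frac{1-\theta^j}{1-\theta}
   +\Big(\frac{(1-\theta^j)(1-\Theta)}{1-\theta}-1\Big)D .
  \end{equation}
  Consequently,
  \[
   \limsup_{j\to\infty}\E|e_j|^2\le\frac{m\gamma^2}{1-\theta}
   +\Big(\frac{1-\Theta}{1-\theta}-1\Big)D .
  \]
 \end{enumerate}
\end{thm}
\begin{proof}
 The choice of $\alpha_0$ gives $\sqrt\Theta<\eta e^{-(\beta+\epsilon)h}$.
 Hence $\sqrt\Theta<\eta$ and $\theta<\eta^2\le1/4$.

 (i) The case $j=1$ is Assumption~\ref{asmp:nd} for $V_0$.
 If $\lmin(\widehat C_j)>\lambda_*$, then
 \begin{equation}
  \label{eq:contraction}
  0\preceq I-K_j=(I+P_j)^{-1}\preceq\sqrt\Theta\,I\preceq\eta I .
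 \end{equation}
 Since $C_j=\gamma^2K_j$, the ensemble $V_j$ satisfies \eqref{eq:round}.
 Therefore $\lmin(\widehat C_{j+1})>\lambda_*$.

 (ii) By \eqref{eq:pred-mean},
 $|\widehat e_j|\le e^{\beta h}|e_{j-1}|+\int_0^h\beta\rho\,e^{\beta t}dt$.
 The Cauchy--Schwarz inequality with the weights
 $e^{-2\epsilon h}+\int_0^h2\epsilon e^{-2\epsilon t}dt=1$ gives
 \[
  |\widehat e_j|^2
  \le e^{2(\beta+\epsilon)h}|e_{j-1}|^2
   +\frac{\beta^2\rho^2}{2\epsilon}\int_0^he^{2(\beta+\epsilon)t}dt
  \le e^{2(\beta+\epsilon)h}\big(|e_{j-1}|^2+D\big)-D .
 \]
 By \eqref{eq:err} and \eqref{eq:contraction},
 $\E|e_j|^2\le\Theta\,\E|\widehat e_j|^2+m\gamma^2$. Hence
 \[
  \E|e_j|^2+D\le\theta\big(\E|e_{j-1}|^2+D\big)+m\gamma^2+(1-\Theta)D ,
 \]
 and iteration yields \eqref{eq:main}.
\end{proof}

\begin{remark}
 \label{rem:constants}
 The bounds in (ii) and the formulas for $\theta$ and $D$ are those of \cite{TS}.
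 The statement there has $\alpha_0$ in the definition of $\Theta$. We read this
 as a misprint for $\alpha$, which its derivation requires and its corollary uses.
 Our values of $\alpha_0$ in the two cases of Lemma~\ref{lem:nd} are given by
 \[
  \text{(a)}\quad\alpha_0^2=\frac{8e^{(\beta+\epsilon)h}}{(1-\delta)^3}
  \max\Big\{1,\frac{\gamma^2}{\lambda_0}\Big\},
  \qquad\qquad
  \text{(b)}\quad\alpha_0^2=8e^{(3\beta+\epsilon)h}.
 \]
 If $C_0=\lambda_0I$, case (a) requires only $\sqrt m\,(e^{\beta h}-1)<1$.
\end{remark}

\begin{corollary}
 \label{cor:accuracy}
 Under the hypotheses of Theorem~\ref{thm:main},
 $\limsup_{j\to\infty}\E|e_j|^2\le\frac53m\gamma^2$.
 In either case of Lemma~\ref{lem:nd}, one inflation factor gives this bound for
 all sufficiently small $\gamma$.
\end{corollary}
\begin{proof}
 For $j\ge2$, \eqref{eq:variance} and $C_{j-1}\preceq\gamma^2I$ give
 \[
  |\widehat e_j|^2\le\enorm{\widehat E_j}^2\le e^{2\beta h}\enorm{E_{j-1}}^2
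  \le e^{2\beta h}\big(|e_{j-1}|^2+m\gamma^2\big).
 \]
 Since $\Theta e^{2\beta h}<1/4$, it follows that
 $\E|e_j|^2\le\frac14\E|e_{j-1}|^2+\frac54m\gamma^2$, which proves the bound.
 By Remark~\ref{rem:constants}, $\alpha_0$ is independent of $\gamma$ when
 $\gamma$ is small.
\end{proof}

\subsection{The role of the hypotheses}
\label{subsec:hyp}
The preceding proofs do not depend on this subsection.
The main theorem of \cite{TS} assumes Gaussian noise,
$\lmin(C_0)\ge\lambda_0>0$, and Assumption~\ref{asmp:lip} with $B=B(\rho)$.
It asserts (i) and (ii) for all large $\alpha$, with constants that depend on
$V_0$ only through $\lambda_0$, and it does not use Assumption~\ref{asmp:nd}.
We first settle this literal statement.

\begin{proposition}
 \label{prop:empty}
 Let $\dim\U=m<\infty$, let $B(\rho)$ be forward invariant, and let $F$ be
 $\beta$-Lipschitz on it. Suppose that the noise is Gaussian,
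 $\lmin(C_0)\ge\lambda_0>0$, and $\alpha>e^{\beta h}$. Then
 \[
  \Prob\big(V_j\in B(\rho)^N\text{ for all }j\ge0\big)=0 .
 \]
 In particular, the main theorem of \cite{TS} holds as printed, vacuously, with
 $\alpha_0=2e^{\beta h}$.
\end{proposition}
\begin{proof}
 Let $\Omega_j$ be the event that $V_0,\dots,V_j\in B(\rho)^N$.
 Gronwall's inequality gives $|\Psi(u)-\Psi(v)|\ge e^{-\beta h}|u-v|$ on the
 ball. By \eqref{eq:variance},
 $\Tr\widehat C_j\ge e^{-2\beta h}\Tr C_{j-1}$ on $\Omega_{j-1}$.
 Since $\Tr K_j\ge\Tr P_j/(1+\Tr P_j)$, the identity \eqref{eq:cov} yields
 \[
  \frac1{\Tr C_j}\le\frac1{\gamma^2}
  +\frac{e^{2\beta h}}{\alpha^2}\,\frac1{\Tr C_{j-1}}
  \qquad\text{on }\Omega_{j-1}.
 \]
 Thus $\Tr C_j\ge c$ on $\Omega_{j-1}$, with a constant $c>0$ independent of $j$.
 Given $\F_{j-1}$, the mean $\overline v_j$ is Gaussian with covariance
 $\gamma^{-2}C_j^2$. On $\Omega_{j-1}$, its standard deviation in some direction
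 is at least $c/(m\gamma)$, so it lies in $B(\rho)$ with conditional probability
 at most a constant $p<1$.
 On $\Omega_j$ we have $\overline v_j\in B(\rho)$ by convexity.
 Hence $\Prob(\Omega_j)\le p\,\Prob(\Omega_{j-1})$, and $\Prob(\Omega_j)\to0$.
\end{proof}

The natural ways to remove this conflict are to allow bounded noise, or to drop
the confinement and take $F$ globally Lipschitz.
In both settings, conclusion (i) and the $O(\gamma^2)$ accuracy fail without a
further hypothesis.

\begin{proposition}
 \label{prop:counter}
 There is a $1$-Lipschitz field on $\R^2$, for which every $B(\rho)$ is forward
 invariant, with the following property.
 For every $h>0$ there are $u_0$ and an ensemble $V_0$ with $N=3$ and
 $\lmin(C_0)>0$ such that
 \[
  \lmin(\widehat C_j)=0\quad\text{and}\quad|e_j|\ge1\qquad\text{for all }j\ge1,
 \]
 whatever $\alpha$, $\gamma$ and the observations are.
 If the noise is uniform on $\{-\gamma,\gamma\}^2$, the state and all members
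 stay in $B(2e^h+3\gamma)$.
\end{proposition}
\begin{proof}
 With $z^+=\max\{z,0\}$ and $\kappa=e^h-1$, take
 \[
  F(x,z)=\big(0,\,-\min\{z^+,1+|x|\}\big),\qquad u_0=(0,-1),
 \]
 \[
  V_0=\big[(0,1+h),\ (\kappa,e^h),\ (-\kappa,e^h)\big].
 \]
 The field is $1$-Lipschitz. Its flow preserves $x$, does not increase $|z|$,
 and fixes $u_0$.
 The covariance $C_0=\operatorname{diag}(\kappa^2,(\kappa-h)^2/3)$ is positive
 definite.

 For $0\le t\le h$, the first member obeys $\dot z=-1$ and the other two obey
 $\dot z=-z$. All three therefore reach the line $z=1$ at time $h$.
 If $\widehat V_j$ lies on a horizontal line, then $d\widehat V_j$ and $K_j$
 have horizontal range, so $V_j$ lies on the same line.
 In the strip $0\le z\le1$, the equation is $\dot z=-z$ for every $x$.
 By induction, $\widehat V_j$ and $V_j$ lie on the line $z=e^{-(j-1)h}$.
 This proves the first assertion.

 For the bounded noise, the first coordinate of $\overline v_j$ is a convex
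 combination of its previous value and $\pm\gamma$. It starts at $0$, so it stays
 in $[-\gamma,\gamma]$. For $j\ge1$, each member is within $\sqrt2\gamma$ of the
 mean because $C_j\preceq\gamma^2I$. Its norm is thus at most $1+3\gamma$.
 The initial members have norm at most $2e^h$.
\end{proof}

The example locates a gap in the argument of \cite{TS}. There the least
eigenvalue $\lambda(t)$ of the covariance along the flow is shown to satisfy
$\lambda'\ge-a$ for a constant $a>0$, and $\lambda(h)\ge e^{-ah}\lambda(0)$ is
inferred. Only $\lambda(h)\ge\lambda(0)-ah$ follows, and in the example
$\lambda(h)=0<\lambda(0)$.

\begin{remark}
 \label{rem:necessary}
 For $B=\U$, Assumption~\ref{asmp:nd} is necessary.
 Suppose that (i) holds with the uniformity asserted in \cite{TS}: for each
 $\lambda_0>0$, one constant $\lambda_*$ serves all initial ensembles allowed by
 Assumption~\ref{asmp:lip} with $\lmin(C_0)\ge\lambda_0$.
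 Take $j=1$ and replace $\lambda_0$ by $\min\{\lambda_0,\gamma^2/2\}$.
 This gives Assumption~\ref{asmp:nd} with $\eta=1/2$.

 The explicit condition in Lemma~\ref{lem:nd}(a) is also optimal up to a constant
 factor. In Proposition~\ref{prop:counter},
 \[
  \frac{\kappa^2\Tr C_0}{\lmin(C_0)}=\kappa^2+\frac{3\kappa^4}{(\kappa-h)^2}
  \longrightarrow12\qquad(h\to0),
 \]
 so $\delta<1$ cannot be relaxed to $\delta<4$.
\end{remark}

\section{Summary and discussion}
\label{sec:discussion}
For the fully observed ETKF, the identity $C_j=\gamma^2K_j$ and the triangle
inequality replace the spectral analysis of \cite{TS}.
The finite-time bound follows under its original hypotheses.
The uniform bound follows for finite-dimensional Lipschitz dynamics under
one-step nondegeneracy, with asymptotic mean squared error at most
$\frac53m\gamma^2$.
Without that condition, the uniform statement is vacuous as printed, and false
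once bounded noise or an unconfined ensemble is allowed.
The proofs of the bounds use the transform only through
Lemma~\ref{lem:analysis}, so they cover every square root filter with the same
mean and covariance update.

Two restrictions remain. As in \cite{TS}, conclusion (i) forces $N\ge m+1$;
smaller ensembles are investigated in \cite{TM} in terms of the number of
unstable directions.
Also, with Gaussian noise we need a globally Lipschitz field.
For the Lorenz models this can be arranged by a smooth cutoff outside an
invariant ball containing $u_0$. The cutoff leaves the true trajectory unchanged,
but it modifies the prediction of members outside the ball.
We do not prove a uniform bound for the unmodified Lorenz models with Gaussian
noise.

\end{document}
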